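# The Optimal Asymptotic Learning Error of Byzantine-Resilient Decentralized Parallel Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract—The existing guarantee for Byzantine-resilient decentralized parallel policy gradient leaves an asymptotic learning error that grows with the gradient bound, the sampling noise and the network size. We determine how much of this error is unavoidable. The answer depends on one combinatorial ratio κ of the honest subgraph. If the local gradients deviate from their average by at most $\bar\delta^2$ in mean square, the optimal error is exactly $\kappa\bar\delta^2$ on every admissible network. If each squared deviation is at most $\delta^2$, the optimal error is exactly $\kappa^2\delta^2$ when $\kappa\le1$, and lies between $\delta^2$ and $2\delta^2$ otherwise. Our algorithm keeps the honest agents in exact consensus, does not know the topology, and uses at most one trajectory and one vector message per agent per iteration. It comes within any fixed factor larger than one of these upper bounds at the rate $O(T^{-2/3})$. Its overhead affects only vanishing terms, but can be exponential in the number of agents.**

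**Index Terms—Reinforcement learning, decentralized policy gradient, Byzantine-resilience, minimax learning error.**

## I. Introduction

In parallel reinforcement learning (RL), agents train one policy on separate copies of an environment. When they communicate over a peer-to-peer network, a Byzantine agent can both misreport its own experience and corrupt what it relays. If the honest agents start from different state distributions, some learning error must remain however long they train.

The work of [1] studies this problem through BRDP-PG, which combines policy gradient with the coordinate trimmed mean. Its main result, [1, Theorem 2], bounds the learning error $\frac1T\sum_t\mathbb E\|\nabla J(\bar\theta^t)\|^2$ by

$$
O\Big(\frac1{\sqrt T}\Big)+\frac{96P_{\mathcal T}|\mathcal H|^2C_g^2\mu}{1-\mu}+16P_{\mathcal T}(\zeta^2+\delta^2),\qquad
P_{\mathcal T}:=\Big(\frac{|\mathcal H|}{\min_{i\in\mathcal H}(|\mathcal N_i|-2q_i+1)}-1\Big)^2. \tag{1}
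$$

Here $\mathcal H$ is the set of honest agents, $\bar\theta^t$ is their average parameter, and $q_i$ bounds the number of Byzantine agents in the neighborhood $\mathcal N_i$. The constants $C_g$, $\zeta$ and $\delta$ bound the gradients, their noise and their heterogeneity, and $\mu<1$ is a mixing constant. This bound does not vanish even for identical agents.

Under the assumptions of [1], we give an algorithm for which the two non-vanishing terms of (1) are replaced by

$$\kappa^2\delta^2,\qquad\text{where }\kappa^2\le P_{\mathcal T}.$$

The terms involving $C_g$, $\mu$ and $\zeta$ disappear, and the constant 16 becomes 1. On sparse networks $\kappa$ can stay below one while $P_{\mathcal T}$ grows as $|\mathcal H|^2$. A lower bound matches this value, including the constant, for every honest subgraph with $\kappa\le1$. Under the weaker mean-square heterogeneity condition, the same algorithm has error $\kappa\bar\delta^2$, which is exactly optimal for all $\kappa$.

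Two difficulties arise. First, agents that do not know the topology have no reliable broadcast. We show that they can still agree on a list of tables of their reports, one of which is true and all of which overlap the true one substantially. Second, comparing these tables pairwise loses a constant factor in high dimension. Our main tool, Lemma 3, compares them all at once with no loss.

The result concerns what is achievable, and we do not claim that the algorithm is practical. Unlike BRDP-PG, it uses agent labels and a bound $N$ on the number of agents. Its local computation and a lower-order error term are polynomial in $N$ and in the number $F$ of candidate honest sets. In general $F$ can be about $2^N$. It is polynomial in $N$ when the number of Byzantine agents is bounded by a known constant.

Section II reviews earlier work. Section III analyzes policy gradient with an inexact common direction. Section IV constructs that direction under attack and states the main theorem. Section V gives the lower bound, and Section VI concludes. Proofs are in the appendices.

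## II. Related Works

Byzantine-resilient policy gradient with a server is studied in [2], [3]. Apart from [1], the closest work is DecByzPG [4]. It assumes all-to-all communication and identical objectives, and allows the Byzantine set to change over time. With a positive Byzantine fraction, its squared gradient norm decays as the inverse square root of the number of trajectories. We treat general graphs and heterogeneous agents, with a fixed Byzantine set as in [1].

For heterogeneous learning with a server, the asymptotic error is determined up to constant factors in [5], [6]. The latter also shows that no aggregation rule tolerating $f$ faults has a robustness coefficient below $f/(N-2f)$. The work of [7] relates learning on complete graphs to averaging agreement. On general graphs, robust gossip gives errors controlled by spectral or contraction parameters [8]–[10], and variance reduction removes the noise contribution for strongly convex problems [11]. The recent method of [12] converges exactly at the rate $O(1/\sqrt{|\mathcal H|T})$, for homogeneous honest data and a statistical contamination model. To our knowledge, none of these works determines the optimal error of a general graph.

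We borrow several tools.

- The estimator is STORM [13], applied to RL in [14]. Limiting the step length to control importance weights follows [15]. The exponent $2/3$ is that of single-agent variance reduction, whose optimality is studied in [16], [17].
- Closed sets come from the literature on resilient consensus [18], [19]. Our agreement routine combines the phase-king idea [20] with enumeration of fault sets [21].
- The weight update is the Prod rule [22]. Judging agents by their history goes back to [23].
- Rule B below combines pairwise comparison of candidates [24] with the calculation behind Jung's theorem.
- The lower bound is an indistinguishability argument of the kind used in [5], [6].

## III. Decentralized Parallel Reinforcement Learning

### A. Problem Statement

The agents are the vertices of an undirected graph. They share a Markov decision process with horizon $H$ and a policy class $\{\pi_\theta:\theta\in\mathbb R^D\}$, but have their own initial state distributions. Let $\mathcal R(\tau)$ be the discounted return of a trajectory $\tau$, and let $J_i(\theta)$ be its expectation for agent $i$. The objective is

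$$J(\theta):=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}J_i(\theta),$$

where $\mathcal H$ is the set of agents that follow the protocol. They know a number $N_0$ with $1\le N_0\le|\mathcal H|$. In each synchronous iteration, an agent may sample one trajectory and send one vector in $\mathbb R^D$ to its neighbors.

**Assumption 1:** Returns satisfy $|\mathcal R(\tau)|\le R$. The policy satisfies $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|_{\rm op}\le M$. New trajectories are independent given the past.

This follows from [1, Assumptions 1, 2 and 5], with $M$ at most $D$ times the entrywise bound used there. Put

$$\Lambda:=\sqrt{H^2G^2+HM},\qquad U:=R\Lambda,\qquad L:=R\Lambda^2 .$$

We write $\Pi$ for the projection onto the ball of radius $U$ about the origin, and $C$ for absolute constants.

### B. Policy Gradient with a Common Direction

Fix an integer $I\ge1$ and $\varepsilon>0$. Divide the $T\ge4I$ iterations into $n:=\lfloor T/(4I)\rfloor$ stages of length $4I$, leaving the remaining iterations idle. Throughout stage $k$, all honest agents hold the same parameter $\theta_k$. We write $\theta^t$ for the parameter held at iteration $t$. Set

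$$S:=N_0I,\quad \beta:=\min\{1,(\varepsilon S/n^2)^{1/3}\},\quad \beta_k:=\max\{\beta,1/k\},\quad \eta:=\frac1L\min\Big\{\frac12,\frac{\sqrt{\varepsilon\beta S}}{36}\Big\}.$$

For a trajectory sampled with $\pi_{\theta'}$, define

$$g(\tau;\theta,\theta'):=\mathcal R(\tau)\,\nabla_\theta\prod_{l=0}^{H-1}\frac{\pi_\theta(a^l|s^l)}{\pi_{\theta'}(a^l|s^l)} .$$

In stage $k$, agent $i$ samples $I$ trajectories with $\pi_{\theta_k}$. Let $\hat g_{i,k}(\theta)$ be the average of $g(\tau;\theta,\theta_k)$ over them. The agent computes

$$v_{i,k}=\hat g_{i,k}(\theta_k)+(1-\beta_k)\big(v_{i,k-1}-\hat g_{i,k}(\theta_{k-1})\big), \tag{2}$$

where the last term is absent for $k=1$. The agents then obtain a common direction $c_k$ with $\|c_k\|\le U$, and update

$$\theta_{k+1}=\theta_k+\eta c_k. \tag{3}$$

### C. Convergence Analysis

**Proposition 1:** Under Assumption 1, $\|\nabla J_i\|\le U$ and $\nabla J_i$ is $L$-Lipschitz. If $\|\theta-\theta'\|\le1/\Lambda$ and agent $i$ samples $\tau$ with $\pi_{\theta'}$, then

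$$\mathbb E\,g(\tau;\theta,\theta')=\nabla J_i(\theta),\quad \|g(\tau;\theta',\theta')\|\le U,\quad \|g(\tau;\theta,\theta')-g(\tau;\theta',\theta')\|\le3L\|\theta-\theta'\|.$$

For a random sequence $x=(x_k)$, define the norm $\|x\|_*:=\big(\frac1n\sum_{k=1}^n\mathbb E\|x_k\|^2\big)^{1/2}$. Write

$$g_k:=\nabla J(\theta_k),\qquad \bar v_k:=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}v_{i,k},\qquad \nu:=\|\bar v-g\|_* .$$

In the next two statements, $c_k$ may depend arbitrarily on everything that happens up to the end of stage $k$.

**Lemma 1:** Under Assumption 1,

$$\nu\le\nu_0+\sqrt{\varepsilon/72}\,\|c\|_*,\qquad \nu_0^2:=\frac{2U^2}{S}\Big(\beta+\frac{\log(en)}n\Big).$$

**Theorem 1:** Let Assumption 1 hold. Suppose that $\|c-g\|_*\le\psi+6\chi\nu$ for numbers $\psi\ge0$ and $\chi\ge1$ with $\chi^2\varepsilon\le1/16$. Then

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\theta^t)\|^2\le\frac{1+\varepsilon}{1-\chi^2\varepsilon}\,\psi^2+C\chi^2U^2\Big[\frac1{(\varepsilon N_0T)^{2/3}}+\frac{I+\log T}{\varepsilon T}\Big]. \tag{4}$$

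*Remark:* Without attacks, $c_k=\Pi(\bar v_k)$ gives $\psi=0$. Under attack, the task is to make $\psi$ as small as possible.

## IV. Byzantine-Resilient Decentralized Parallel Reinforcement Learning

### A. Problem Statement

The agents outside the fixed set $\mathcal H$ are now Byzantine. They may collude, observe the whole past, and send different messages to different neighbors. They cannot foresee future samples.

Agents have distinct labels in $\{1,\dots,N\}$. An honest agent $i$ knows $N$, $q_i$, its own label and the labels of its neighbors. The honest agents also share a family $\mathcal F$ of $F$ nonempty sets of labels, called *candidates*, with $\mathcal H\in\mathcal F$. This requires no prior information, since $\mathcal F$ may contain all nonempty sets.

Call a nonempty set $\mathcal C\subseteq\mathcal H$ *closed* if every $i\in\mathcal C$ has at most $q_i$ neighbors in $\mathcal H\setminus\mathcal C$. Let $h$ be the smallest size of a closed set, and define

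$$\kappa:=\frac{|\mathcal H|-h}{h}. \tag{5}$$

### B. Byzantine-Resilient Audited Policy Gradient (BRA-PG)

*1) Communication.* A *round* consists of two iterations, which carry a flag and a vector. The flag says whether a value is being sent. We use four routines.

**Peel.** Each agent starts either inactive, or active with a value. In each of $N$ rounds, active agents send their values. An active agent $i$ becomes inactive if more than $q_i$ neighbors fail to send the value that it holds. Agents that are active at the end *survive*.

**Flood**$(Q)$. Only members of $Q$ take part, and they ignore non-members. Some members start with a value. In each of $N$ rounds, those holding a value send it. A member without a value adopts that of the lowest-labeled neighbor that sends one.

**Agree.** Each agent starts with a value. For each $Q\in\mathcal F$, in a fixed order, the agents run Peel with everyone active, then Flood$(Q)$ starting from the survivors, and then Flood$(Q)$ starting from agent $\min Q$. A survivor keeps its value. Any other agent takes the value obtained in the first flood, or failing that in the second, or failing that keeps its own.

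**Gather.** Each agent $j$ has a report $x_j$. For each $Q\in\mathcal F$, the agents do the following.

1. For each $j\in Q$, run Flood$(Q)$ starting from $j$ with value $x_j$. Run Agree on the results, using $0$ for a missing value. Call the output $x_j^Q$.
2. Run Peel with the value 1. Agent $i$ starts active if $i\in Q$ and $x_i^Q=x_i$ has held in this call and all earlier calls of Gather.
3. Run Agree on the bits that indicate survival. Unless the output is 1, discard $Q$ permanently.

Candidates that have not been discarded are *live*. The *record* of $j$ under $Q$ is the label $j$ together with the sequence of all values $x_j^Q$ obtained so far. Let $\mathcal E_Q$ be the set of the $|Q|$ records under $Q$. Two candidates therefore share a record when they have always attributed the same reports to that agent.

*2) Test vectors.* Suppose that the live candidates have weights $p_Q>0$ and vectors $z_Q$ with $\sum_Qp_Qz_Q=0$. We define a vector $w_{Q,e}$ for each record $e\in\mathcal E_Q$. If every $z_Q$ is zero, all these vectors are zero. Otherwise, with the convention $0/0=0$, put

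$$u_Q:=\frac{z_Q}{\|z_Q\|},\qquad \omega_Q:=\frac{p_Q\|z_Q\|}{\sum_{Q'}p_{Q'}\|z_{Q'}\|}.$$

We abbreviate $e\in\mathcal E_Q$ as $Q\ni e$.

**Rule A.** Set

$$a_{Q,e}:=\sum_{Q'\not\ni e}\omega_{Q'}\big(1-\langle u_Q,u_{Q'}\rangle\big),\qquad m_e:=\sum_{Q\ni e}\omega_Qu_Q,\qquad t_e:=\sum_{Q\ni e}\omega_Qa_{Q,e},$$

$$w_{Q,e}:=z_Q-\|z_Q\|\,a_{Q,e}\,\frac{m_e}{t_e}. \tag{6}$$

**Rule B.** This alternative is useful only when $\kappa>2$. Set

$$w_{Q,e}:=\|z_Q\|\sum_{Q'\ni e}\frac{\omega_{Q'}(u_Q-u_{Q'})}{|\mathcal E_Q\cap\mathcal E_{Q'}|}. \tag{7}$$

*3) The algorithm.* The common direction is a weighted average of the candidates' gradient estimates. Fresh trajectories then test whether each candidate was right to deviate from that average.

**Algorithm 1: BRA-PG**

Set $I:=16N^2F^2$, $\lambda:=\varepsilon/(16N^2U^2)$, and $p_Q:=1$ for all $Q$. Start from a common $\theta_1$. In each stage $k=1,\dots,n$:

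1. Compute $v_{i,k}$ by (2), and Gather these vectors.
2. For the candidates that are now live, compute
$$v^Q:=\Pi\Big(\frac1{|Q|}\sum_{j\in Q}v_{j,k}^Q\Big),\qquad c_k:=\frac{\sum_Qp_Qv^Q}{\sum_Qp_Q},\qquad z_Q:=v^Q-c_k .$$
Compute the test vectors $w_{Q,e}$ from the current records.
3. Sample one new trajectory $\tau_i$ with $\pi_{\theta_k}$, and Gather $y_i:=g(\tau_i;\theta_k,\theta_k)$.
4. If two records that were equal in Step 2 now differ, call the stage *void* and leave the weights unchanged. Otherwise each record $e$ of Step 2 has a unique new entry $y_e$. For each candidate of Step 2, set
$$X_Q:=\sum_{e\in\mathcal E_Q}\langle\Pi(y_e)-c_k,\,w_{Q,e}\rangle,\qquad p_Q\leftarrow p_Q(1+\lambda X_Q).$$
5. Update the parameter by (3).

If $T<4I$, the agents simply keep $\theta_1$.

### C. Convergence Analysis

**Assumption 2:** For every $\theta$,

$$\max_{i\in\mathcal H}\|\nabla J_i(\theta)-\nabla J(\theta)\|^2\le\delta^2,\qquad \frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla J_i(\theta)-\nabla J(\theta)\|^2\le\bar\delta^2 .$$

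The first inequality is [1, Assumption 4], in the squared form used in the proofs there. Either inequality may be assumed alone: the first gives the second with $\bar\delta=\delta$, and the first always holds with $\delta=2U$. The algorithm uses neither number.

**Assumption 3:** Each honest agent $i$ has at most $q_i$ Byzantine neighbors, and any two closed sets intersect.

Assumption 8 of [1] consists of the same bound on Byzantine neighbors together with $q_i<|\mathcal N_i|/3$. Assumption 7 of [1] requires that some agent can reach all others in the honest subgraph, after any $q_i$ incoming links are deleted at each agent $i$.

**Proposition 2:** Assumptions 7 and 8 of [1] imply Assumption 3 and $\kappa^2\le P_{\mathcal T}$.

**Lemma 2:** Under Assumption 3, Gather takes at most $I$ iterations, and all honest agents obtain the same records and the same live candidates. The candidate $\mathcal H$ stays live, and its records contain the true reports. After each call, every live $Q$ satisfies $|\mathcal E_{\mathcal H}\cap\mathcal E_Q|\ge h$. At most $NF$ stages are void.

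**Lemma 3:** Both rules satisfy

$$\sum_{Q\ni e}p_Qw_{Q,e}=0\quad\text{for every record }e. \tag{8}$$

Under Rule A, $a_{Q,e}\in[0,1]$ and

$$\|w_{Q,e}-z_Q\|\le a_{Q,e}\|z_Q\|,\qquad \sum_{e\in\mathcal E_Q}a_{Q,e}\le\max_{Q'}|\mathcal E_Q\setminus\mathcal E_{Q'}|. \tag{9}$$

Under Rule B, $\sum_e\|w_{Q,e}\|\le\sqrt2\|z_Q\|$. Moreover, $\sum_ew_{Q,e}=z_Q$ whenever $\mathcal E_Q$ meets every $\mathcal E_{Q'}$.

*Remark:* By (8), no choice of reports can increase the total weight. By (9), the true candidate gains weight in expectation when its estimate is accurate and $c_k$ is far from it.

**Theorem 2:** Let Assumptions 1–3 hold, and define

$$\text{Rule A: }\ \varphi^2:=\min\{\kappa^2\delta^2,\ \kappa\bar\delta^2\},\ \ \chi:=1+\kappa;\qquad\quad \text{Rule B: }\ \varphi^2:=2\delta^2,\ \ \chi:=1 .$$

Let $0<\varepsilon\le1/(16\chi^2)$. Under any attack, all honest agents running Algorithm 1 hold the same parameter at every iteration, and

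$$\boxed{\ \frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\theta^t)\|^2\le(1+9\chi^2\varepsilon)\,\varphi^2+C\chi^2U^2\Big[\frac1{(\varepsilon N_0T)^{2/3}}+\frac{N^4F^3+\log T}{\varepsilon T}\Big].\ } \tag{10}$$

*Remark:* The choice $\varepsilon=T^{-2/5}$ requires no knowledge of $\kappa$, and gives $\varphi^2+O(T^{-2/5})$ for large $T$. Any fixed admissible $\varepsilon$ gives $2\varphi^2+O(T^{-2/3})$, and $\varepsilon=1/(16N^2)$ is always admissible. By Proposition 2, Rule A therefore improves both the rate and the limit in (1). If $\kappa\le1$, then $\varepsilon=1/64$ gives a leading vanishing term of order $U^2(N_0T)^{-2/3}$, which is a linear speedup. Identical agents converge exactly.

*Remark:* Consider two examples with $q_i=q$.

- On a complete graph with $N$ agents, of which $q$ are Byzantine, $h=N-2q$. Hence $\kappa=q/(N-2q)=\sqrt{P_{\mathcal T}}$.
- Place the honest agents on a long ring, each linked to the $w>2q$ nearest agents on either side. A member of a closed set is followed by at most $q$ consecutive non-members. Every window of $w$ positions thus contains a member, and hence at most $q$ non-members. It follows that $\kappa\le q/(w-q)<1$ at every network size, whereas $P_{\mathcal T}$ is of order $(|\mathcal H|/w)^2$.

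## V. Optimality of the Learning Error

The lower bound applies to each honest subgraph separately.

**Theorem 3:** Fix an honest subgraph and numbers $q_i$ from a network that satisfies Assumption 3, with $\kappa>0$. For every $\ell>0$, there are two instances on a common graph with the following properties.

1. Each has the given honest subgraph and numbers $q_i$, up to relabeling.
2. Each satisfies Assumptions 1–3, with $\delta$ and $\bar\delta$ determined by $\min\{\kappa^2,1\}\,\delta^2=\kappa\bar\delta^2=\ell^2$. Assumptions 7 and 8 of [1] also hold if they held in the original network.
3. Some agent $i$ is honest in both. For every algorithm and every $T$, its parameters satisfy
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\theta_i^t)\|^2\ge\ell^2$$
in at least one of the instances. This holds even if the algorithm knows the graph.

Fix the honest subgraph and the $q_i$. We define the *optimal asymptotic error* as the smallest worst-case limit superior of the learning error, among algorithms whose time-averaged mean-square consensus error tends to zero. This class includes BRDP-PG. The worst case is over environments, policy classes, labelings, Byzantine agents with their links, and attacks, subject to Assumptions 1 and 3 and the stated heterogeneity bound.

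**Corollary 1:** The optimal asymptotic error is as follows.

| Heterogeneity bound | Honest subgraph | Optimal asymptotic error |
|---|---|---|
| mean square, $\bar\delta^2$ | any $\kappa$ | exactly $\kappa\bar\delta^2$ |
| uniform, $\delta^2$ | $\kappa\le1$ | exactly $\kappa^2\delta^2$ |
| uniform, $\delta^2$ | $\kappa>1$ | between $\delta^2$ and $\min\{\kappa,2\}\,\delta^2$ |

*Remark:* The gap in the last row concerns only the cost of consensus. An agent that trains alone drives its averaged $\|\nabla J_i\|^2$ to zero by Theorem 1, so its own error for $J$ is asymptotically at most $\delta^2$. If agents need not agree and each is judged by its own parameter, the optimal value is thus exactly $\min\{\kappa^2,1\}\delta^2$ for all $\kappa$.

## VI. Conclusions

The unavoidable error of Byzantine-resilient decentralized policy gradient is set by the heterogeneity and by the smallest closed set of honest agents. Sampling noise, dimension and mixing speed do not enter it. Two questions remain open: the exact constant in the last row of Corollary 1, and whether these errors can be reached on all unknown networks at a cost polynomial in $N$.

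## Appendix A: Proof of Theorem 1

Smoothness, $\eta L\le1/2$ and the identity $2\langle g,c\rangle=\|g\|^2+\|c\|^2-\|c-g\|^2$ give

$$J(\theta_{k+1})-J(\theta_k)\ge\frac\eta2\Big(\|g_k\|^2+\frac12\|c_k\|^2-\|c_k-g_k\|^2\Big).$$

Summing over $k$ and using $|J|\le R$, we obtain

$$\|g\|_*^2\le\frac{4R}{\eta n}+\|c-g\|_*^2-\frac12\|c\|_*^2. \tag{11}$$

Let $s:=\chi^2\varepsilon$. The hypothesis and Lemma 1 give $\|c-g\|_*\le\psi+6\chi\nu_0+\sqrt{s/2}\,\|c\|_*$. Since $(x+y)^2\le x^2/(1-s)+y^2/s$, the terms in $\|c\|_*$ cancel in (11). Hence

$$\|g\|_*^2\le\frac{4R}{\eta n}+\frac{(\psi+6\chi\nu_0)^2}{1-s}\le\frac{4R}{\eta n}+\frac{1+\varepsilon}{1-s}\psi^2+\frac{C\chi^2\nu_0^2}{\varepsilon}.$$

The choice of $\beta$ gives $\beta/(\varepsilon S)\le(\varepsilon Sn)^{-2/3}$, so

$$\frac{\nu_0^2}{\varepsilon}\le2U^2\Big[(\varepsilon Sn)^{-2/3}+\frac{\log(en)}{\varepsilon Sn}\Big].$$

Since $RL=U^2$,

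$$\frac{4R}{\eta n}=\frac{4U^2}{n}\max\Big\{2,\frac{36}{\sqrt{\varepsilon\beta S}}\Big\}\le CU^2\Big[\frac1n+(\varepsilon Sn)^{-2/3}\Big].$$

For the last step, substitute the value of $\beta$ if $\beta<1$, and use $\varepsilon S\ge n^2\ge1$ if $\beta=1$.

Finally, $T/(8I)\le n\le T/4$, so $Sn\ge N_0T/8$ and $\log(en)\le\log T$. The learning error is at most $\|g\|_*^2+4IU^2/T$, where the second term covers the idle iterations. This proves (4). ∎

## Appendix B: Proof of Lemma 1

We have $\|\theta_k-\theta_{k-1}\|\le U/(2L)\le1/\Lambda$, so Proposition 1 applies. By (2),

$$\bar v_k-g_k=(1-\beta_k)(\bar v_{k-1}-g_{k-1})+\Delta_k .$$

Given the past, $\Delta_k$ is an average of $|\mathcal H|I\ge S$ independent centered vectors. Before centering, each has the form

$$\beta_kg(\tau;\theta_k,\theta_k)+(1-\beta_k)\big[g(\tau;\theta_k,\theta_k)-g(\tau;\theta_{k-1},\theta_k)\big].$$

Its norm is at most $\beta_kU+3L\eta\|c_{k-1}\|$, with $c_0:=0$. Thus $V_k:=\mathbb E\|\bar v_k-g_k\|^2$ satisfies

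$$V_k\le(1-\beta_k)^2V_{k-1}+\frac{2U^2\beta_k^2}{S}+\frac{18L^2\eta^2}{S}\,\mathbb E\|c_{k-1}\|^2 .$$

The definition of $\beta_k$ gives $(1-\beta_k)\beta_{k-1}\le\beta_k$, and hence $(1-\beta_k)^2\beta_{k-1}+\beta_k^2\le\beta_k$. Induction from $\beta_1=1$ yields

$$V_k\le\frac{2U^2\beta_k}{S}+\frac{18L^2\eta^2}{S}\sum_{j<k}(1-\beta)^{k-1-j}\,\mathbb E\|c_j\|^2 .$$

Averaging over $k$ gives

$$\nu^2\le\nu_0^2+\frac{18L^2\eta^2}{\beta S}\|c\|_*^2\le\nu_0^2+\frac{\varepsilon}{72}\|c\|_*^2 .\qquad∎$$

## Appendix C: Proof of Theorem 2

If $T<4I$, then (10) follows from $\|\nabla J\|\le U$. Assume $T\ge4I$. By Lemma 2, a stage needs at most $3I+1\le4I$ iterations, and all honest agents compute the same weights and directions. We verify the hypothesis of Theorem 1.

In stage $k$, write $z_k:=z_{\mathcal H}$ and $\xi_k:=v^{\mathcal H}-g_k$, so that

$$g_k-c_k=z_k-\xi_k .$$

Since $v^{\mathcal H}=\Pi(\bar v_k)$ and $\|g_k\|\le U$, we have $\|\xi\|_*\le\nu$. Let $w_i$ be the test vector of the record of $i$ under $\mathcal H$. In every stage, void or not, define

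$$X_k:=\sum_{i\in\mathcal H}\langle y_i-c_k,w_i\rangle .$$

This equals $X_{\mathcal H}$ in a non-void stage. Put $d:=\|z\|_*$ and $\bar X:=\frac1n\sum_k\mathbb EX_k$.

**Upper bound of $\bar X$.** By Lemma 3, both rules give $\sum_e\|w_{Q,e}\|\le2N\|z_Q\|$. While the weights are positive, $\|c_k\|\le U$ and $\|z_Q\|\le2U$. Therefore

$$|X_Q|\le4NU\|z_Q\|,\qquad \lambda|X_Q|\le\frac{\varepsilon}{2N}\le\frac12 .$$

The same bounds hold for $X_k$. By induction, the weights stay positive.

In a non-void stage, (8) gives

$$\sum_Qp_QX_Q=\sum_e\Big\langle\Pi(y_e)-c_k,\ \sum_{Q\ni e}p_Qw_{Q,e}\Big\rangle=0 .$$

So the total weight of the live candidates never increases, and $p_{\mathcal H}\le F$ at the end. Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to the non-void stages. Adding the at most $NF$ void stages gives

$$\sum_{k=1}^n(\lambda X_k-\lambda^2X_k^2)\le\log F+\frac{\varepsilon F}2\le F .$$

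Since $\lambda X_k^2\le\varepsilon\|z_k\|^2$, it follows that

$$\bar X\le\varepsilon d^2+\Gamma,\qquad \Gamma:=\frac F{\lambda n}\le\frac{CU^2N^4F^3}{\varepsilon T}. \tag{12}$$

**Lower bound of $\bar X$.** The direction and the test vectors are fixed before the trajectories of Step 3 are sampled. Writing $g_{i,k}:=\nabla J_i(\theta_k)$, the conditional mean of $X_k$ is therefore

$$\tilde X_k:=\sum_{i\in\mathcal H}\langle g_{i,k}-c_k,w_i\rangle .$$

We claim that

$$d\ge\varphi+4\chi\nu\quad\Longrightarrow\quad\bar X\ge\tfrac12\,d\,(d-\varphi-4\chi\nu). \tag{13}$$

*Rule A.* Let $b:=|\mathcal H|-h=\kappa h$. By Lemma 2 and (9), $\|w_i-z_k\|\le a_i\|z_k\|$ for numbers $a_i\in[0,1]$ with $\sum_ia_i\le b$. Substituting $g_{i,k}-c_k=(g_{i,k}-g_k+z_k)-\xi_k$ gives

$$\tilde X_k\ge|\mathcal H|\,\|z_k\|^2-2|\mathcal H|\,\|z_k\|\,\|\xi_k\|-\|z_k\|\sum_{i\in\mathcal H}a_i\|g_{i,k}-g_k+z_k\| .$$

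The last sum is at most $b(\delta+\|z_k\|)$. It is also at most $\sqrt{b|\mathcal H|(\bar\delta^2+\|z_k\|^2)}$, by the Cauchy–Schwarz inequality, $\sum_ia_i^2\le b$ and $\sum_i(g_{i,k}-g_k)=0$.

Take expectations, average over $k$, and apply Cauchy–Schwarz again with each of these two bounds. We obtain

$$\bar X\ge d\,\big[\max\{f_1(d),f_2(d)\}-2|\mathcal H|\nu\big],$$

where

$$f_1(x):=|\mathcal H|x-b(\delta+x),\qquad f_2(x):=|\mathcal H|x-\sqrt{b|\mathcal H|(\bar\delta^2+x^2)} .$$

The function $f_1$ vanishes at $\kappa\delta$ and has slope $h$. The function $f_2$ vanishes at $\sqrt\kappa\,\bar\delta$ and has slope at least $|\mathcal H|-\sqrt{b|\mathcal H|}\ge h/2$. Hence $\max\{f_1(d),f_2(d)\}\ge\frac h2(d-\varphi)$ for $d\ge\varphi$. Since $|\mathcal H|=h\chi$ and $h\ge1$, (13) follows.

*Rule B.* Lemmas 2 and 3 give $\sum_iw_i=z_k$ and $\sum_i\|w_i\|\le\sqrt2\|z_k\|$. Hence

$$\tilde X_k=\langle z_k-\xi_k,z_k\rangle+\sum_{i\in\mathcal H}\langle g_{i,k}-g_k,w_i\rangle\ge\|z_k\|\big(\|z_k\|-\|\xi_k\|-\sqrt2\,\delta\big).$$

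Averaging gives $\bar X\ge d(d-\nu-\varphi)$, which implies (13).

**Combining the bounds.** Let $A:=\varphi+4\chi\nu$. By (12) and (13),

$$d(d-A)\le2\varepsilon d^2+2\Gamma ,$$

and this is trivially true when $d<A$. Using $2dA\le d^2+A^2$, we get $(1-4\varepsilon)d^2\le A^2+4\Gamma$. Moreover, $\sqrt{A^2+4\Gamma}\le\sqrt{\varphi^2+4\Gamma}+4\chi\nu$. Since $\varepsilon\le1/16$ and $\chi\ge1$,

$$\|c-g\|_*\le d+\nu\le\psi+6\chi\nu,\qquad \psi^2:=\frac{\varphi^2+4\Gamma}{1-4\varepsilon}.$$

Theorem 1 now applies. With $s=\chi^2\varepsilon\le1/16$, we have

$$\frac{1+\varepsilon}{(1-s)(1-4\varepsilon)}\le\frac{1+s}{1-5s}\le1+9s .$$

Substituting this, (12) and $I=16N^2F^2$ into (4) proves (10). ∎

## Appendix D: Proofs of Propositions 1 and 2

**Proposition 1.** Let $W(\theta)$ be the product of policy ratios in the definition of $g$. Then $\|\nabla\log W\|\le HG\le\Lambda$ and $W(\theta')=1$. So $W\le e<3$ on the ball of radius $1/\Lambda$ about $\theta'$. Also,

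$$\|\nabla W\|\le\Lambda W,\qquad \|\nabla^2W\|_{\rm op}\le W\big(\|\nabla\log W\|^2+\|\nabla^2\log W\|_{\rm op}\big)\le\Lambda^2W .$$

These inequalities give the two bounds on $g$. They also justify differentiating $J_i(\theta)=\mathbb E[\mathcal R(\tau)W(\theta)]$ twice under the expectation, which gives unbiasedness. Evaluating at $\theta=\theta'$ gives $\|\nabla J_i\|\le U$ and $\|\nabla^2J_i\|_{\rm op}\le L$. ∎

**Proposition 2.** Suppose that two closed sets are disjoint. At each of their members $i$, delete the incoming links from honest agents outside its own set. There are at most $q_i$ of these. Delete further links arbitrarily until $q_i$ have been removed at every honest agent. Neither set can now be entered from outside, so no agent reaches both. This contradicts [1, Assumption 7].

A closed set containing $i$ also contains all but at most $q_i$ of the honest neighbors of $i$. Its size is therefore at least $|\mathcal N_i|-2q_i+1$, which gives $\kappa\le\sqrt{P_{\mathcal T}}$. ∎

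## Appendix E: Proof of Lemma 2

**Flood.** Each component of the honest subgraph is closed, so this subgraph is connected. If Flood$(\mathcal H)$ starts with at least one holder and all holders have the same value, every honest agent obtains that value. If it starts with no holder, nobody obtains a value.

**Peel.** If all honest agents start active with the same value, they all survive, since each has at most $q_i$ Byzantine neighbors.

Suppose instead that some honest agent survives with value $x$. At most $N-1$ honest agents become inactive, so there is a round in which none does. In that round, the honest agents that are active with value $x$ form a closed set. Thus *the honest agents that started active with value $x$ contain a closed set*. Since closed sets intersect, all honest survivors hold the same value.

**Agree.** Once the honest values are equal, all honest agents survive every later Peel and keep that value. In particular, a unanimous input is preserved.

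Consider the phase $Q=\mathcal H$. If there is an honest survivor, the first flood gives all honest agents the survivors' common value. Otherwise, the second flood gives them the value of agent $\min\mathcal H$. The honest outputs are therefore always equal.

**Gather.** Records and discarding decisions are outputs of Agree, so they are common to the honest agents. For $Q=\mathcal H$, the floods deliver the true reports and Agree preserves them. All honest agents then survive Step 2 of Gather, so $\mathcal H$ stays live.

If $Q$ stays live, the honest survival bits were not all zero. By the property of Peel, there is a closed set of honest agents that belong to $Q$ and whose records under $Q$ are entirely true. Hence $|\mathcal E_{\mathcal H}\cap\mathcal E_Q|\ge h$.

**Counting.** Agree takes $3NF$ rounds. Gather thus takes at most $F(N+1)(N+3NF)\le8N^2F^2$ rounds, that is, at most $I$ iterations.

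For each label $j$, equality of records partitions the candidates containing $j$. This partition can only become finer, so it changes at most $F-1$ times. Every void stage changes one of these $N$ partitions. ∎

## Appendix F: Proof of Lemma 3

The claims are trivial if every $z_Q$ is zero. Otherwise let $Z:=\sum_Qp_Q\|z_Q\|$. Then

$$\sum_Q\omega_Q=1,\qquad \sum_Q\omega_Qu_Q=0 .$$

**Rule A.** For fixed $Q$, the numbers $\omega_{Q'}(1-\langle u_Q,u_{Q'}\rangle)$ are nonnegative and sum to one over $Q'$. Hence $a_{Q,e}\in[0,1]$, and

$$\sum_{e\in\mathcal E_Q}a_{Q,e}=\sum_{Q'}\omega_{Q'}\big(1-\langle u_Q,u_{Q'}\rangle\big)\,|\mathcal E_Q\setminus\mathcal E_{Q'}|\le\max_{Q'}|\mathcal E_Q\setminus\mathcal E_{Q'}| .$$

Fix $e$ and let $\sigma:=\sum_{Q\ni e}\omega_Q$. Because $\sum_{Q'\not\ni e}\omega_{Q'}u_{Q'}=-m_e$, we have

$$t_e=\sigma(1-\sigma)+\|m_e\|^2,\qquad \|m_e\|\le\min\{\sigma,1-\sigma\}\le\tfrac12 .$$

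The function $x(1-x)$ increases on $[0,1/2]$, so $\sigma(1-\sigma)\ge\|m_e\|(1-\|m_e\|)$. Therefore

$$t_e\ge\|m_e\| .$$

Together with (6), this proves the first inequality in (9). It also shows that $m_e=0$ whenever $t_e=0$. Finally,

$$\sum_{Q\ni e}p_Qw_{Q,e}=Z\Big(m_e-t_e\frac{m_e}{t_e}\Big)=0 .$$

**Rule B.** By antisymmetry in $Q$ and $Q'$,

$$\sum_{Q\ni e}p_Qw_{Q,e}=Z\sum_{Q,Q'\ni e}\frac{\omega_Q\omega_{Q'}(u_Q-u_{Q'})}{|\mathcal E_Q\cap\mathcal E_{Q'}|}=0 .$$

When (7) is summed over $e\in\mathcal E_Q$, each $Q'$ appears $|\mathcal E_Q\cap\mathcal E_{Q'}|$ times. If all these intersections are nonempty, the sum is $\|z_Q\|\sum_{Q'}\omega_{Q'}(u_Q-u_{Q'})=z_Q$. In every case,

$$\sum_e\|w_{Q,e}\|\le\|z_Q\|\Big(\sum_{Q'}\omega_{Q'}\|u_Q-u_{Q'}\|^2\Big)^{1/2}\le\sqrt2\,\|z_Q\| .\qquad∎$$

## Appendix G: Proofs of Theorem 3 and Corollary 1

**Network.** Let $\mathcal C$ be a smallest closed set. Take two copies of the honest subgraph and identify them along $\mathcal C$. Call the remaining parts $\mathcal A_+$ and $\mathcal A_-$. Each has $\kappa|\mathcal C|$ agents. In instance $\pm$, the honest set is $\mathcal C\cup\mathcal A_\pm$.

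Since $\mathcal C$ is closed, each $i\in\mathcal C$ has the same number of neighbors in the two parts, and this number is at most $q_i$. Attach silent agents, Byzantine in both instances, until every honest agent $i$ has exactly $q_i$ Byzantine neighbors. The honest subgraph is unchanged, and no honest degree is smaller than in the original network. All the stated network assumptions are therefore preserved.

**Environment.** Take $H=D=1$, states $s\in\{-1,0,1\}$ and actions $a\in\{0,1,2,3\}$. Let

$$\pi_\theta(a|s)=\frac14\Big(1+\frac12\cos\Big(\theta-\frac{a\pi}2\Big)\Big),\qquad r(s,a)=4\ell\cos\frac{a\pi}2+4\ell s\Big(1+\frac1\kappa\Big)\sin\frac{a\pi}2 .$$

The policy is smooth, periodic and bounded away from zero, so Assumption 1 holds. The expected return from state $s$ is

$$\ell\cos\theta+\ell s(1+1/\kappa)\sin\theta .$$

Agents in $\mathcal C$ start at $s=0$, and agents in $\mathcal A_\pm$ start at $s=\pm1$. The objectives of the two instances are then

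$$J^\pm(\theta)=\ell(\cos\theta\pm\sin\theta).$$

An honest gradient deviates from the average by at most $\ell$ on $\mathcal C$, and by at most $\ell/\kappa$ elsewhere. Assumption 2 thus holds with

$$\delta=\ell\max\{1,1/\kappa\},\qquad \bar\delta^2=\frac{\ell^2+\kappa(\ell/\kappa)^2}{1+\kappa}=\frac{\ell^2}\kappa .$$

**Attack.** In instance $\pm$, the Byzantine agents in $\mathcal A_\mp$ run the given algorithm faithfully from their own initial state. The two executions then have the same law. For every $\theta$,

$$|\nabla J^+(\theta)|^2+|\nabla J^-(\theta)|^2=2\ell^2 .$$

Evaluate this identity at $\theta_i^t$ for any $i\in\mathcal C$, take expectations, and average over $t$. One of the two averages is at least $\ell^2$, which proves Theorem 3. ∎

**Corollary 1.** The upper bounds follow from Theorem 2 with $\varepsilon=T^{-2/5}$. Under the uniform bound, take $\bar\delta=\delta$, and use Rule B when $\kappa>2$.

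The lower bounds are trivial for $\kappa=0$. For $\kappa>0$, one instance of Theorem 3 satisfies its inequality for infinitely many $T$. Moreover,

$$\|\nabla J(\bar\theta^t)-\nabla J(\theta_i^t)\|\le L\|\bar\theta^t-\theta_i^t\| .$$

Since the consensus error vanishes, Minkowski's inequality shows that the learning error has limit superior at least $\ell^2$ in that instance. ∎

## References

[1] Anonymous, "Byzantine-resilient decentralized parallel policy gradient," manuscript.

[2] X. Fan, Y. Ma, Z. Dai, W. Jing, C. Tan, and B. K. H. Low, "Fault-tolerant federated reinforcement learning with theoretical guarantee," in *NeurIPS*, 2021.

[3] S. Ganesh, J. Chen, G. Thoppe, and V. Aggarwal, "Global convergence guarantees for federated policy gradient methods with adversaries," arXiv:2403.09940, 2024.

[4] P. Jordan, F. Grötschla, F. X. Fan, and R. Wattenhofer, "Decentralized federated policy gradient with Byzantine fault-tolerance and provably fast convergence," in *AAMAS*, 2024.

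[5] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," in *ICLR*, 2022.

[6] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," in *AISTATS*, 2023.

[7] E.-M. El-Mhamdi, S. Farhadkhani, R. Guerraoui, A. Guirguis, L.-N. Hoang, and S. Rouault, "Collaborative learning in the jungle," in *NeurIPS*, 2021.

[8] L. He, S. P. Karimireddy, and M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545, 2022.

[9] Z. Wu, T. Chen, and Q. Ling, "Byzantine-resilient decentralized stochastic optimization with robust aggregation rules," *IEEE Transactions on Signal Processing*, vol. 71, 2023.

[10] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," arXiv:2410.10418, 2024.

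[11] J. Peng, W. Li, and Q. Ling, "Byzantine-robust decentralized stochastic optimization with stochastic gradient noise-independent learning error," arXiv:2308.05292, 2023.

[12] S. Zhang, C. Qian, X. Liu, and C. Zou, "Toward exact convergence in Byzantine-robust decentralized learning: A statistical identification approach," arXiv:2604.10013, 2026.

[13] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," in *NeurIPS*, 2019.

[14] H. Yuan, X. Lian, J. Liu, and Y. Zhou, "Stochastic recursive momentum for policy gradient methods," arXiv preprint, 2020.

[15] J. Zhang, C. Ni, Z. Yu, C. Szepesvári, and M. Wang, "On the convergence and sample efficiency of variance-reduced policy gradient method," in *NeurIPS*, 2021.

[16] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli, "Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds," arXiv:2610.03165.

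[17] L. Cesani, M. Papini, and M. Restelli, "Variance-reduced policy gradient is nearly minimax-optimal," arXiv:2610.13692, 2026.

[18] N. H. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," in *PODC*, 2012.

[19] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE Journal on Selected Areas in Communications*, vol. 31, 2013.

[20] P. Berman, J. A. Garay, and K. J. Perry, "Towards optimal distributed consensus," in *FOCS*, 1989.

[21] L. Tseng and N. H. Vaidya, "Fault-tolerant consensus in directed graphs," in *PODC*, 2015.

[22] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, vol. 66, 2007.

[23] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine stochastic gradient descent," in *NeurIPS*, 2018.

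[24] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.
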